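\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MC}{\mathcal{MC}}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\E}{\mathbb{E}}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\arcosh{arcosh}

\begin{document}

\title{The largest homothetic copy of the Max-Cut polytope in its trigonometric approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The \textit{trigonometric approximation} is a star-like subset of the Max-Cut polytope which contains all of its
vertices. We ask by what ratio the polytope must be shrunk to fit inside this subset. For matrices of size \(n\), we
prove that the best ratio is asymptotic to \(\frac{6}{\pi} n^{-1/3}\). When \(4\) divides \(n\), we compute it exactly,
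find all extremal matrices, and show that the largest copy is unique. The proof also gives the sharp lower bound
\(-n/8\) for the eigenvalues of the sine transform of a Kendall correlation matrix.
\end{abstract}

Keywords: Max-Cut polytope, Trigonometric Approximation, Kendall's tau

MSC 2020: 90C27, 52A30, 15B48

\section{Introduction}

Maximizing \(x^T A x\) over the sign vectors \(x \in \{-1,1\}^n\) amounts to maximizing a linear functional over the
\textit{Max-Cut polytope}
\[
	\MC = \conv \{ x x^T ~|~ x \in \{-1,1\}^n \}.
\]
This problem is NP-hard, so \(\MC\) is often compared with sets that are easier to describe. From outside, one uses
the set of correlation matrices
\[
	\SR = \{ X \succeq 0 ~|~ \diag X = 1 \}.
\]
From inside, one uses the \textit{trigonometric approximation}
\[
	\TA = \{ \mathbf{f}(X) ~|~ X \in \SR \}, \qquad f(x) = \frac{2}{\pi} \arcsin x,
\]
where a bold letter means that the function is applied to each entry. If \(g\) is a centered Gaussian vector with
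covariance \(X\), then \(\mathbf{f}(X)\) is the covariance of the signs of \(g\). As \(\mathbf{f}\) fixes the
vertices of \(\MC\), it follows that \(\conv \TA = \MC\) \cite{GW, Nesterov}. The sets \(\TA\) and \(\MC\) coincide
only for \(n \leqslant 3\); see \cite[Section 3]{Hansen}.

Ageron \cite{Ageron} proved the conjecture of Hirschfeld \cite{Hirschfeld} that \(\TA\) is star-like with respect to
the identity matrix \(I\). Hence for every \(X \in \MC\) there is a number \(\rho(X)\) such that
\[
	\{ \lambda \in [0,1] ~|~ \lambda X + (1 - \lambda) I \in \TA \} = [0, \rho(X)].
\]
How early can such a segment leave \(\TA\)? In other words, what is the value of
\[
	\lambda_n = \inf_{X \in \MC} \rho(X) = \max \{ \lambda \in [0,1] ~|~ \lambda \MC + (1 - \lambda) I \subseteq \TA \}\,?
\]

The closest earlier work is that of Hansen \cite{Hansen}, who treats a typical segment. He shows that a uniformly
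random \(X \in \SR\) lies in \(\MC\) with probability tending to one, and his Proposition 2 gives
\(\rho(X) \to 2/\pi\) in probability. The worst case has been studied for other pairs of sets. The ratio by which
\(\SR\) must be shrunk towards \(I\) to fit into \(\MC\) has order \(1/\log n\); see \cite{AMMN} and the references
there. Wang and Zhang \cite[Section 4]{WangZhang} show that the ratio needed to fit \(\SR\) into the set of Spearman
matrices tends to zero. We know of no previous study of \(\lambda_n\).

In this work, we prove that \(\lambda_n \sim \frac{6}{\pi} n^{-1/3}\). More precisely,
\begin{equation}
	\lambda_n = \frac{6}{\pi} \arcsin \frac{1}{1 + 2 \cosh \left( \frac{1}{3} \arcosh \left( \frac{n}{2} - 1 \right) \right)}
	\label{eqn:formula}
\end{equation}
whenever \(4\) divides \(n\). For instance, \(\lambda_4 = \frac{6}{\pi} \arcsin \frac{1}{3} \approx 0.649\) and
\(\lambda_{20} = \frac{6}{\pi} \arcsin \frac{1}{4} \approx 0.483\). For these \(n\), no other homothetic copy of
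\(\MC\) with ratio at least \(\lambda_n\) fits into \(\TA\), wherever it is centered. For the remaining \(n\) we do
not obtain the exact value, but we show that (\ref{eqn:formula}) holds with an error \(O(n^{-7/3})\).

\section{The shrinking problem}

In this section, we reduce the problem to an inequality on \(\MC\) and state the results. Throughout,
\(n \geqslant 4\).

Let \(\lambda \in (0,1]\), \(t = \pi \lambda / 2\) and \(g_t(x) = \sin(t x)\). For \(X \in \MC\), the matrix
\(\lambda X + (1 - \lambda) I\) belongs to \(\TA\) if and only if
\[
	M_\lambda(X) := \mathbf{f}^{-1}(\lambda X + (1 - \lambda) I) = \mathbf{g}_t(X) + (1 - \sin t) I \succeq 0.
\]
We must therefore minimize the smallest eigenvalue of \(\mathbf{g}_t(X)\) over \(\MC\).

A \textit{switching} is a map \(X \mapsto (\varepsilon_i \varepsilon_j X_{ij})\) with
\(\varepsilon \in \{-1,1\}^n\). Switchings preserve eigenvalues and the sets \(\MC\), \(\SR\), \(\TA\), and they
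commute with \(\mathbf{g}_t\). We call \(X\) \textit{tetrahedral} if the indices can be split into four nonempty
classes so that \(X_{ij} = 1\) within a class and \(X_{ij} = -1/3\) between classes. Such a matrix is in \(\MC\),
being the average of the three vertices \(x x^T\) for which \(x\) equals \(1\) on two classes and \(-1\) on the
other two. For \(n = 4\) it is the example of a point of \(\MC \setminus \TA\) used in \cite[Section 3]{Hansen}. Our
main lemma says that these matrices are the worst ones for every \(t\).

\begin{lemma}
\label{lemma:main}
Let \(0 < t \leqslant \pi/2\). Then
\[
	\forall X \in \MC,~ \forall v \in \mathbb{R}^n, \quad
	v^T \mathbf{g}_t(X) v \geqslant - \sin^3 (t/3) \, \|v\|_1^2.
\]
If equality holds and all entries of \(v\) are positive, then \(X\) is tetrahedral and \(v\) has the same sum on each
class.
\end{lemma}

A weaker eigenvalue bound follows by estimating the negative terms of the Taylor series one at a time, as Guillot and
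Rajaratnam do for polynomials \cite[Section 5.1]{GR}. Every element-wise power of \(X\) has its spectrum in
\([0,n]\), so \(\mathbf{g}_t(X) \succeq -\frac{n}{2} (\sinh t - \sin t) I\). For small \(t\) this is about
\(-n t^3/6\), while the lemma gives about \(-n t^3/27\). No argument using only \(X \in \SR\) can prove the lemma.
Indeed, the Gram matrix of three unit vectors at angles \(2\pi/3\), with \(v = (\frac13, \frac13, \frac13)\) and
\(t = \pi/2\), gives the value \((1 - \sqrt{2})/3 < -1/8\).

For real \(N > 0\), let \(\Lambda(N)\) be the unique zero in \((0,1)\) of the strictly decreasing function
\[
	\lambda \longmapsto 1 - \sin \frac{\pi \lambda}{2} - N \sin^3 \frac{\pi \lambda}{6}.
\]
By the triple angle formula, \(\Lambda(N) = \frac{6}{\pi} \arcsin \frac{1}{y}\), where \(y > 2\) solves
\((y + 1)(y - 2)^2 = N\). For \(N \geqslant 4\), the substitution \(y = 1 + 2 \cosh \varphi\) turns this equation
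into \(2 + 2 \cosh 3\varphi = N\). Thus \(\Lambda(n)\) is the right-hand side of (\ref{eqn:formula}). Moreover,
\(y \sim N^{1/3}\) and \(dN/dy = 3y(y - 2)\), so
\begin{equation}
	\Lambda(N) \sim \frac{6}{\pi} N^{-1/3}, \qquad \Lambda'(N) = O(N^{-4/3}) \qquad (N \to \infty).
	\label{eqn:asymptotics}
\end{equation}

Lemma \ref{lemma:main} now answers our question.

\begin{theorem}
\label{thm:main}
Every \(X \in \MC\) satisfies \(\rho(X) \geqslant \Lambda(n)\). Equality holds if and only if \(X\) is a switching of
a tetrahedral matrix with classes of equal size. In particular, \(\lambda_n = \Lambda(n)\) if \(4\) divides \(n\).
For every \(n \geqslant 4\),
\[
	\Lambda(n) \leqslant \lambda_n \leqslant \Lambda(n - 5/n),
\]
and hence \(\lambda_n = \Lambda(n) + O(n^{-7/3})\).
\end{theorem}

\begin{proof}[\textsc{Proof.}]
Since \(\|v\|_1^2 \leqslant n \|v\|_2^2\), Lemma \ref{lemma:main} gives
\begin{equation}
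	M_\lambda(X) \succeq \left( 1 - \sin t - n \sin^3 (t/3) \right) I.
	\label{eqn:eigenvalue}
\end{equation}
Hence \(\rho(X) \geqslant \Lambda(n)\). If the number in parentheses is an eigenvalue of \(M_\lambda(X)\), a
corresponding eigenvector has entries of equal absolute value. After a switching they are positive, and the lemma
shows that \(X\) is tetrahedral with classes of equal size. This applies when \(\rho(X) = \Lambda(n)\), because
\(\Lambda(n) < 1\) and continuity then force \(M_{\Lambda(n)}(X)\) to be singular.

Conversely, let \(X\) be tetrahedral with classes of sizes \(n_1, ..., n_4\), and let \(v\) equal \(1/n_l\) on the
\(l\)-th class. Then
\[
	v^T \mathbf{g}_t(X) v = 4 \sin t - 12 \sin (t/3) = -16 \sin^3 (t/3),
\]
and so
\begin{equation}
	\frac{v^T M_\lambda(X) v}{v^T v} = 1 - \sin t - N \sin^3 (t/3), \qquad N = \frac{16}{\sum_l 1/n_l}.
	\label{eqn:test}
\end{equation}
Thus \(\rho(X) \leqslant \Lambda(N)\). Take the sizes as equal as possible, and let \(r \in \{0,1,2,3\}\) be the
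residue of \(n\) modulo \(4\). Then
\[
	n - N = \frac{r (4 - r)}{n + 4 - 2r},
\]
which vanishes for \(r = 0\) and is always at most \(5/n\). As \(\Lambda\) is decreasing, the remaining claims follow,
the last one by (\ref{eqn:asymptotics}).
\end{proof}

Taking \(\lambda = 1\) in (\ref{eqn:eigenvalue}) and (\ref{eqn:test}) measures how badly a point of \(\MC\) can fail
the membership test for \(\TA\).

\begin{corollary}
\label{cor:eigenvalue}
For \(X \in \MC\), the smallest eigenvalue of \(\left( \sin \frac{\pi}{2} X_{ij} \right)\) is at least \(-n/8\).
Equality holds for the same matrices as in Theorem \ref{thm:main}.
\end{corollary}

The Kendall correlation matrices of continuous distributions are exactly the points of \(\MC\) \cite{MNS}, so the
corollary is sharp for their sine transforms. It also applies to the one-bit covariance estimator
\(\mathbf{f}^{-1}(X)\), where \(X\) is an average of observed sign matrices \(x x^T\). This estimator is known to be
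indefinite for some data \cite[Remark 3]{DMR}. When \(4\) divides \(n\), three observations suffice to reach
\(-n/8\).

Since \(\TA\) is not convex, symmetry alone does not imply that a largest copy of \(\MC\) is centered at \(I\). This
is nevertheless true when \(4\) divides \(n\).

\begin{theorem}
\label{thm:center}
Suppose that \(4\) divides \(n\) and that \(\lambda \geqslant \Lambda(n)\). If \(\TA\) contains a translate of
\(\lambda \MC\), then \(\lambda = \Lambda(n)\) and the translate is \(\lambda \MC + (1 - \lambda) I\).
\end{theorem}

\section{Proof of the main lemma}

In this section, we establish Lemma \ref{lemma:main}. We regard its left-hand side as the energy of a weighted
configuration on a sphere, and bound \(g_t\) from below by Hermite interpolation, following Yudin \cite{Yudin} and
Cohn and Kumar \cite{CohnKumar}. Triples of points were used in such energy bounds by Cohn and Woo \cite{CohnWoo}.
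Here they are combined with an inequality for triples of sign vectors, which is what distinguishes \(\MC\) from
\(\SR\).

After switching and scaling, we may assume that \(v\) is a probability vector. Set
\[
	m_r = \sum_{i,j} v_i v_j X_{ij}^r \quad (r = 1,2,3), \qquad
	T = \sum_{i,j,k} v_i v_j v_k X_{ij} X_{jk} X_{ki},
\]
and
\begin{align*}
	R &= \sum_{i,j} v_i v_j (X_{ij} - 1) \left( X_{ij} + \tfrac13 \right) = m_2 - \tfrac23 m_1 - \tfrac13, \\
	S &= \sum_{i,j} v_i v_j (1 - X_{ij}) \left( X_{ij} + \tfrac13 \right)^2 = \tfrac19 + \tfrac59 m_1 + \tfrac13 m_2 - m_3, \\
	D &= T - \tfrac23 m_2 + \tfrac19.
\end{align*}
Note that \(m_1 \geqslant 0\) and \(S \geqslant 0\). Our first aim is to bound \(R\) in terms of these two quantities.

\begin{lemma}
\label{lemma:cuts}
If \(X \in \MC\), then \(m_3 \leqslant 1 + 5 m_1 - 3 m_2 + 2 T\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Write \([x] = \sum_i v_i x_i\), and multiply vectors entry by entry. Let
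\[
	G(a,b,c) = 1 - a^2 - b^2 - c^2 + 2abc
\]
be the determinant of the symmetric \(3 \times 3\) matrix with unit diagonal and off-diagonal entries \(a,b,c\). We
claim that all sign vectors \(x, y, z\) satisfy
\begin{equation}
	[xyz]^2 \leqslant G([yz],[zx],[xy]) + \tfrac53 \left( [x]^2 + [y]^2 + [z]^2 \right).
	\label{eqn:triple}
\end{equation}

For each \(i\), the vector \((y_i z_i, z_i x_i, x_i y_i) = x_i y_i z_i \, (x_i, y_i, z_i)\) is one of
\[
	q_1 = (1,1,1), \quad q_2 = (1,-1,-1), \quad q_3 = (-1,1,-1), \quad q_4 = (-1,-1,1).
\]
Let \(w_l\) and \(s_l\) be the sums of \(v_i\) and of \(v_i x_i y_i z_i\), respectively, over the indices which give
\(q_l\). Then \(|s_l| \leqslant w_l\), \(\sum_l w_l = 1\), and
\[
	([yz],[zx],[xy]) = \sum_l w_l q_l, \quad ([x],[y],[z]) = \sum_l s_l q_l, \quad [xyz] = \sum_l s_l.
\]
Let \(e_k\) denote the elementary symmetric polynomials. For \(p \in \mathbb{R}^4\) we have
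\[
	\Big\| \sum_l p_l q_l \Big\|_2^2 = 4 \|p\|_2^2 - e_1(p)^2, \qquad
	G \Big( \sum_l p_l q_l \Big) = 16 \, e_3(p) ~\text{ if } e_1(p) = 1.
\]
The second identity is the Cauchy--Binet formula for \(\det \sum_l p_l q_l q_l^T\), since any three of the \(q_l\)
have determinant \(\pm 4\). Therefore (\ref{eqn:triple}) is equivalent to
\begin{equation}
	16 \, e_3(w) \geqslant \tfrac83 \, e_1(s)^2 - \tfrac{20}{3} \|s\|_2^2.
	\label{eqn:symmetric}
\end{equation}

This is clear if \(s = 0\). Otherwise put \(r = \|s\|_1\) and \(p_l = |s_l|/r\). The function \(e_3/e_1\) is
nondecreasing in each nonnegative variable, because the numerator of a partial derivative is
\(e_1 e_2 - e_3 \geqslant 0\), evaluated at the other three variables. Hence \(e_3(w) \geqslant r^2 e_3(p)\). On
\([-1,1]^3\) we have \(2|abc| \leqslant \frac23 (a^2 + b^2 + c^2)\), so
\[
	16 \, e_3(p) = G \Big( \sum_l p_l q_l \Big) \geqslant 1 - \tfrac53 \left( 4 \|p\|_2^2 - 1 \right)
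	= \tfrac83 - \tfrac{20}{3} \|p\|_2^2.
\]
Multiplying by \(r^2\) and using \(r \geqslant |e_1(s)|\) proves (\ref{eqn:symmetric}).

Since \(X \in \MC\), there is a random sign vector \(x\) with \(\E \, x x^T = X\). Let \(y\) and \(z\) be independent
copies of it. Expanding the brackets gives
\[
	\E \, [x]^2 = m_1, \quad \E \, [xy]^2 = m_2, \quad \E \, [xyz]^2 = m_3, \quad \E \, [yz][zx][xy] = T.
\]
The lemma follows by taking expectations in (\ref{eqn:triple}).
\end{proof}

The next lemma lets us eliminate \(T\).

\begin{lemma}
\label{lemma:sphere}
If \(X \in \SR\) and \(\mu = \sqrt{m_1}\), then \(D \geqslant 0\) and
\[
	\sqrt{D} \leqslant \sqrt{(1 + \mu) S} + \tfrac23 \mu.
\]
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Write \(X_{ij} = \langle u_i, u_j \rangle\) with unit vectors \(u_i\), and put \(\bar{u} = \sum_i v_i u_i\) and
\(K = \sum_i v_i u_i u_i^T\). Then \(\|\bar{u}\|_2 = \mu\), and the traces of \(K\), \(K^2\), \(K^3\) are \(1\),
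\(m_2\), \(T\). Thus
\[
	D = \tr \left( K (K - \tfrac13 I)^2 \right) = \sum_i v_i \left\| (K - \tfrac13 I) u_i \right\|_2^2 \geqslant 0.
\]
We have the identity
\begin{equation}
	(K - \tfrac13 I) u_i = V_i + (u_i u_i^T - \tfrac13 I) \bar{u}, \qquad
	V_i = \sum_j v_j \left( X_{ij} + \tfrac13 \right) (u_j - u_i).
	\label{eqn:split}
\end{equation}
The vector \((u_i u_i^T - \tfrac13 I) \bar{u}\) has norm at most \(\frac23 \mu\).

To bound \(V_i\), fix a unit vector \(w\) and consider the unit vector \(u' = 2 \langle w, u_i \rangle w - u_i\). For
every \(j\),
\[
	\langle w, u_j - u_i \rangle^2 \leqslant (1 - X_{ij}) \left( 1 - \langle u', u_j \rangle \right),
\]
because the right-hand side minus the left-hand side is the Gram determinant of \(w, u_i, u_j\). By the
Cauchy--Schwarz inequality,
\[
	\langle w, V_i \rangle^2 \leqslant \left( 1 - \langle u', \bar{u} \rangle \right)
	\sum_j v_j (1 - X_{ij}) \left( X_{ij} + \tfrac13 \right)^2.
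\]
The first factor is at most \(1 + \mu\). Maximizing over \(w\) for each \(i\) and summing gives
\(\sum_i v_i \|V_i\|_2^2 \leqslant (1 + \mu) S\). We conclude by applying Minkowski's inequality to
(\ref{eqn:split}).
\end{proof}

\begin{lemma}
\label{lemma:cubic}
If \(X \in \MC\), then \(R \leqslant \frac94 S + 4 m_1\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
If \(m_1 \geqslant 4/25\), then \(m_2 \leqslant 1\) gives \(R \leqslant \frac23 (1 - m_1) \leqslant 4 m_1\).
Otherwise \(\mu < 2/5\). Lemma \ref{lemma:sphere} and the inequality \((a + b)^2 \leqslant \frac54 a^2 + 5 b^2\) then
give \(D \leqslant \frac74 S + \frac{20}{9} m_1\). By the definitions and Lemma \ref{lemma:cuts},
\[
	\tfrac12 S + D + \tfrac{14}{9} m_1 - R = \tfrac12 \left( 1 + 5 m_1 - 3 m_2 + 2 T - m_3 \right) \geqslant 0.
\]
Hence \(R \leqslant \frac94 S + \frac{34}{9} m_1 \leqslant \frac94 S + 4 m_1\).
\end{proof}

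It remains to find a suitable cubic polynomial below \(g_t\).

\begin{lemma}
\label{lemma:hermite}
Let \(0 < t \leqslant \pi/2\). There are numbers \(\beta \geqslant 0\), \(\alpha > 4 \beta\) and
\(\gamma > \frac94 \beta\) such that, for all \(x \in [-1,1]\),
\[
	\sin(t x) \geqslant - \sin^3 (t/3) + \alpha x + \beta (1 - x) \left( x + \tfrac13 \right)
	+ \gamma (1 - x) \left( x + \tfrac13 \right)^2.
\]
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Put \(\theta = t/3\) and
\begin{gather*}
	\alpha = \sin t + \sin^3 \theta = \tfrac32 \sin 2\theta \cos \theta, \\
	\beta = \tfrac98 (2\theta - \sin 2\theta) \cos \theta, \qquad
	\gamma = \frac{t^3}{6} \left( 1 - \frac{t^2}{10} \right).
\end{gather*}
We have \(0 \leqslant \beta \leqslant \frac98 (2\theta)^3/6 = t^3/18\). Since \(t^2 < 5/2\),
\[
	\alpha \geqslant \frac{2t}{\pi} > \frac{5t}{9} > 4 \beta, \qquad \gamma > \frac{t^3}{8} \geqslant \frac94 \beta.
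\]

The quadratic \(q(x) = - \sin^3 \theta + \alpha x + \beta (1 - x)(x + \frac13)\) satisfies
\[
	q(1) = \sin t, \qquad q(-\tfrac13) = - \sin \theta, \qquad q'(-\tfrac13) = \alpha + \tfrac43 \beta = t \cos \theta.
\]
It is therefore the Hermite interpolant of \(g_t\) at the nodes \(-\frac13, -\frac13, 1\). As
\(g_t'''(x) = -t^3 \cos(t x)\), the Hermite--Genocchi formula for the remainder reads
\[
	g_t(x) - q(x) = (1 - x) \left( x + \tfrac13 \right)^2 \frac{t^3}{6} \, \E \cos(t \xi).
\]
Here \(\xi = -\frac13 b_1 - \frac13 b_2 + b_3 + x b_4\), and \(b\) is uniformly distributed on the probability
vectors in \(\mathbb{R}^4\). From \(\E \, b_l^2 = 1/10\) and \(\E \, b_k b_l = 1/20\) for \(k \neq l\), we get
\[
	\E \, \xi^2 = \frac{(x + \frac13)^2 + x^2 + \frac{11}{9}}{20} \leqslant \frac15.
\]
Hence \(\E \cos(t \xi) \geqslant 1 - t^2/10\), as required.
\end{proof}

\begin{proof}[\textsc{Proof of Lemma \ref{lemma:main}.}]
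Apply Lemma \ref{lemma:hermite} to each entry of \(X\), and then use Lemma \ref{lemma:cubic}:
\[
	v^T \mathbf{g}_t(X) v + \sin^3 (t/3) \geqslant \alpha m_1 - \beta R + \gamma S
	\geqslant (\alpha - 4 \beta) m_1 + \left( \gamma - \tfrac94 \beta \right) S \geqslant 0.
\]

Suppose that equality holds and that all \(v_i\) are positive. Then \(S = m_1 = 0\). The condition \(S = 0\) says
that every entry of \(X\) is \(1\) or \(-1/3\). As \(X\) is a Gram matrix of unit vectors, \(X_{ij} = 1\) is an
equivalence relation. If it has \(k\) classes, the sum of one unit vector from each class has squared norm
\(k - k(k - 1)/3\), so \(k \leqslant 4\). Let \(p_1, ..., p_k\) be the sums of \(v\) over the classes. Then
\[
	0 = m_1 = \tfrac43 \sum_l p_l^2 - \tfrac13,
\]
which forces \(k = 4\) and \(p_1 = ... = p_4 = 1/4\).
\end{proof}

\section{Proof of the uniqueness of the largest copy}

In this section, we deduce Theorem \ref{thm:center} by testing a translate against a random extremal matrix.

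\begin{proof}[\textsc{Proof.}]
Write the translate as \(B + I + \lambda (\MC - I)\). It lies in \(\TA\), so \(B\) is symmetric with zero diagonal.
Since \(\MC\) is convex and contains \(I\), the inclusion persists when \(\lambda\) is decreased. By Theorem
\ref{thm:main}, it is thus enough to prove that \(B = 0\) when \(\lambda = \Lambda(n)\).

Put \(t = \pi \lambda/2\), \(s = \sin t\), \(\sigma = \sin(t/3)\) and \(b_{ij} = \pi B_{ij}/2\). Then
\[
	s = 3 \sigma - 4 \sigma^3, \qquad n \sigma^3 = 1 - s, \qquad 0 < \sigma \leqslant 1/3.
\]
For \(i \neq j\), the \((i,j)\) entry takes both values \(\pm 1\) on \(\MC\) and stays in \([-1,1]\) on \(\TA\). Hence
\(|b_{ij}| \leqslant \pi/2 - t\), and so \(\cos b_{ij} \geqslant s\).

Let \(X\) be the tetrahedral matrix of a uniformly random partition into four classes of equal size, and let
\(\varepsilon\) be an independent uniformly random sign vector. Take the point of the translate that corresponds to
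the switching of \(X\) by \(\varepsilon\), apply \(\mathbf{f}^{-1}\), and switch back. We obtain a matrix
\(M \in \SR\) with
\[
	M_{ij} = \cos b_{ij} \sin(t X_{ij}) + \varepsilon_i \varepsilon_j \sin b_{ij} \cos(t X_{ij}) \qquad (i \neq j).
\]
Let \(r_i\) be its row sums. If \(M\) is the Gram matrix of the unit vectors \(u_i\), then
\(r_i = \langle u_i, \sum_k u_k \rangle\) and \(\sum_k r_k = \|\sum_k u_k\|_2^2\). Therefore
\begin{equation}
	\frac{1}{n} \sum_i r_i^2 \leqslant \sum_i r_i.
	\label{eqn:rows}
\end{equation}

For \(i \neq j\) we have
\begin{align*}
	(n - 1) \, \E \sin(t X_{ij}) &= \left( \tfrac{n}{4} - 1 \right) s - \tfrac{3n}{4} \sigma = - n \sigma^3 - s = -1, \\
	(n - 1) \, \E \cos^2(t X_{ij}) &= \left( \tfrac{n}{4} - 1 \right) (1 - s^2) + \tfrac{3n}{4} (1 - \sigma^2) = n h,
\end{align*}
where \(h = 1 - \frac14 s^2 - \frac34 \sigma^2 - (1 + s) \sigma^3\). For fixed \(i\), the random variables \(1\) and
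\(\varepsilon_i \varepsilon_j\), \(j \neq i\), are orthonormal. It follows that
\[
	\E \sum_i r_i = \frac{1}{n - 1} \sum_{i \neq j} (1 - \cos b_{ij}), \qquad
	\E \, \frac{1}{n} \sum_i r_i^2 \geqslant \frac{h}{n - 1} \sum_{i \neq j} \sin^2 b_{ij}.
\]
Since \(1 - \cos b_{ij} \leqslant \sin^2 b_{ij} / (1 + s)\), inequality (\ref{eqn:rows}) yields
\[
	\big( (1 + s) h - 1 \big) \sum_{i \neq j} \sin^2 b_{ij} \leqslant 0.
\]

From \(\sigma \leqslant 1/3\) we get \(\sigma \leqslant \frac25 s\) and
\(\frac34 \sigma^2 + (1 + s) \sigma^3 \leqslant \frac32 \sigma^2 \leqslant \frac14 s^2\). As \(0 < s < 1\), this gives
\[
	(1 + s) h \geqslant (1 + s) \left( 1 - \tfrac12 s^2 \right) > 1.
\]
Thus every \(\sin b_{ij}\) vanishes, and \(B = 0\).
\end{proof}

For general \(n\), Theorem \ref{thm:center} can be applied to a principal submatrix of size
\(4 \lfloor n/4 \rfloor\). It shows that every homothetic copy of \(\MC\) in \(\TA\) has ratio at most
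\(\Lambda(4 \lfloor n/4 \rfloor)\). The best ratio is therefore asymptotic to \(\frac{6}{\pi} n^{-1/3}\) along all
\(n\), even when the center is free.

\end{document}
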